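# Optimal Trajectory Distributions under Budget Constraints: A Short Proof by Centering the Return

Claude

*Autonomous unpublished manuscript*

## Abstract

The safe offline reinforcement learning method TREBI (Lin et al., 2023) rests on one theorem: the best safe trajectory distribution in a Kullback–Leibler (KL) ball is the behavior distribution, restricted to safe trajectories and reweighted exponentially by return. Verifying such a distribution is easy once its exponent is known, so the work lies in showing that the exponent exists. We give a short proof that first centers the return at the optimal value. One classical identity then shows that a reweighted distribution is feasible exactly when its centered expected return is nonpositive, and the largest such exponent solves the problem. The proof uses no multipliers, duality theorem or derivatives, and never evaluates the divergence at large exponents. The published statement needs one correction, since the exponent can be infinite, and we state exactly when this happens.

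## 1 Introduction

Safe offline reinforcement learning (RL) seeks high return from a fixed dataset while respecting a cost budget. Lin et al. (2023) formulate this task as an optimization over trajectory distributions. Their main theorem (Theorem 4.1) gives the optimizer in closed form, as an *exponential tilt* of the safe part of the behavior distribution. This formula is what allows a single trained model to serve many budgets.

Their proof solves an auxiliary problem by the Euler–Lagrange equation and then applies the Karush–Kuhn–Tucker (KKT) conditions with two multipliers. However, it treats only the strict form of the hypothesis, and it does not show that the resulting equation for the exponent has a solution. For a large KL radius there may be none. Complete arguments are available in the literature on model risk, where existence comes from convex duality or from a study of the divergence along the family of tilts.

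In this paper, we remove the need for either analysis. The supremum of the feasible returns is a well-defined number before it is known to be attained, so we may subtract it from the return. The Gibbs identity then bounds the normalizing constants of all tilts from below. This single bound shows both that the right exponent exists and that its tilt is feasible. The proof works on any measurable trajectory space, includes equality in the hypothesis, and also gives uniqueness outside the degenerate case.

## 2 Related Work

**KL-Constrained Policy Optimization** Exponential tilts appear in relative entropy policy search (Peters et al., 2010) and in language model alignment (Yang et al., 2024), where they are derived with Lagrange multipliers. The exponent is specified by making the divergence equal to the radius. That divergence is commonly studied by differentiating the log-normalizer (e.g., Dong et al., 2026). Our proof reaches the same equation without differentiation.

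**The Gibbs Identity** Verifying a given tilt by expanding a KL divergence is classical (Csiszár, 1975). Dymetman (2026) develops many consequences of this identity, including the solution of the KL-*penalized* problem, and treats the existence of parameters by a separate analytic argument. Li and Mou (2026, Appendix E.2.1) use it to verify a calibrated tilt in a KL ball. We use the same identity for existence as well as verification.

**Worst-Case Expectations** After conditioning on safety, the problem is to maximize an expectation over a KL ball. Its solution is known, including the degenerate case (Ahmadi-Javid, 2012; Hu and Hong, 2013; Breuer and Csiszár, 2013, Sections 4–5). The closest work is Csiszár and Breuer (2015). Their Lemma 4(ii) shows, within a convex duality framework, that matching the divergence to the radius is equivalent to matching the mean to the optimal value. We also borrow a dichotomy from the standard proof of Cramér's lower bound (Dembo and Zeitouni, 1998, Section 2.2): either a random variable is positive with positive probability, or its moment generating function tends to its mass at zero. Our contribution is the short direct proof. The solution and these ingredients are not new.

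## 3 Preliminaries

### 3.1 Problem Setting

Let $p=p_{\pi_\beta}$ be the trajectory distribution of the behavior policy, on an arbitrary measurable space. The return $R$ and the cost $C$ are measurable functions of the trajectory. As in Lin et al. (2023), where rewards are bounded and the horizon is finite, $R$ is bounded.

Fix a budget $b$ and a radius $\epsilon\in[0,\infty)$. For a probability measure $q$, write

$$
S=\{\tau:C(\tau)\le b\},\qquad J(q)=\int R\,dq,\qquad D(q\|p)=\int\log\frac{dq}{dp}\,dq,
$$

with $D(q\|p)=\infty$ unless $q\ll p$. The problem is

$$
\max_q\ J(q)\qquad\text{s.t.}\qquad q(S)=1,\quad D(q\|p)\le\epsilon. \tag{1}
$$

We call $q$ *feasible* if it meets both constraints.

### 3.2 Tilted Distributions

Suppose $p(S)>0$. For real $\alpha$, define the tilt $q_\alpha$ by

$$
\frac{dq_\alpha}{dp}(\tau)=
\begin{cases}
e^{\alpha R(\tau)}/Z(\alpha)&\text{if }C(\tau)\le b,\\
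0&\text{otherwise,}
\end{cases}
\qquad Z(\alpha)=\int_S e^{\alpha R}\,dp. \tag{2}
$$

By definition,

$$
D(q_\alpha\|p)=\alpha J(q_\alpha)-\log Z(\alpha). \tag{3}
$$

Let $M$ be the $p$-essential supremum of $R$ on $S$, and let $S^\star=S\cap\{R=M\}$ be the set of best safe trajectories. Every feasible $q$ has $R\le M$ almost surely, so $J(q)\le M$.

When $p(S^\star)>0$, we set $q_\infty=p(\cdot\mid S^\star)$. This is the limit of $q_\alpha$ in total variation, because $e^{\alpha(R-M)}$ converges boundedly to the indicator of $S^\star$ almost everywhere on $S$.

## 4 Centering at the Optimal Return

Subsection 4.1 states the theorem and relates it to the published version. Subsection 4.2 explains the argument, and Subsection 4.3 compares it with earlier proofs.

### 4.1 The Optimal Trajectory Distribution

**Theorem 4.1.** *If $p(S)\ge e^{-\epsilon}$, then problem (1) has an optimal solution $q_b^*=q_\alpha$ with $\alpha\in[0,\infty]$. More precisely:*

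*(a) If $p(S^\star)<e^{-\epsilon}$, then $\alpha$ is finite, $D(q_\alpha\|p)=\epsilon$, and $q_\alpha$ is the only optimal solution.*

*(b) If $p(S^\star)\ge e^{-\epsilon}$, then $q_\infty$ is optimal.*

*Proof.* See Appendix A.1. ∎

The hypothesis is exactly that of Lin et al. (2023). By (3), case (a) also gives their equation $\alpha J(q_\alpha)-\log Z(\alpha)=\epsilon$ for the exponent.

Their statement does not mention $\alpha=\infty$, and without this value it is false. Take two safe trajectories with returns $0$ and $1$, each of probability $1/2$, and let $\epsilon=\log2$. The only optimum is the point mass on the better trajectory, whereas every tilt with a real exponent gives mass to both. The next result identifies all such exceptions.

**Proposition 4.2.** *In case (b), a tilt $q_\alpha$ with real $\alpha$ is optimal if and only if $R$ is $p$-almost everywhere constant on $S$.*

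*Proof.* See Appendix A.2. ∎

Thus we obtain the published conclusion, with a real exponent, in every instance where it is true. In all remaining instances, the limit of the published formula is optimal.

### 4.2 The Argument

Shift $R$ so that the supremum in (1) is zero. The Gibbs identity gives $\log Z(\alpha)\ge\alpha J(q)-\epsilon$ for every feasible $q$. Hence $Z(\alpha)\ge e^{-\epsilon}$ for all $\alpha\ge0$.

This bound is used twice. By (3), it makes every tilt with $\alpha\ge0$ and $J(q_\alpha)\le0$ feasible, while a tilt with $J(q_\alpha)>0$ is infeasible by the choice of the shift. In case (a), it also forces $R>0$ on a safe set of positive probability, so tilts with large exponents have positive expected return. At the last feasible exponent, the expected return therefore reaches its supremum and the divergence reaches $\epsilon$.

### 4.3 Comparison with Earlier Proofs

The shortest earlier route we know solves $D(q_\alpha\|p)=\epsilon$ and then verifies the solution with the Gibbs identity. To be complete, it must show that the divergence in (3) tends to $-\log p(S^\star)$ as $\alpha\to\infty$.

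When $p(S^\star)>0$, as on a finite space, this follows from bounded convergence, and our saving is modest. When $p(S^\star)=0$, as for continuously distributed returns, the two terms in (3) compete and another argument is needed. One option is to prove that $q_\alpha$ concentrates where $R$ is near $M$ and then apply the data processing inequality. Another is convex analysis of $\log Z$. Our proof omits this limit entirely and does not distinguish the two situations. For large $\alpha$, it needs only the sign of $\int_S Re^{\alpha R}\,dp$.

The route of Csiszár and Breuer (2015) covers more general divergences and payoffs, but relies on convex conjugates, subgradients and a duality theorem for moment problems. Ours uses the inequality $x\log x\ge x-1$ and the bounded and monotone convergence theorems. Since no constraint qualification is involved, the boundary case $p(S)=e^{-\epsilon}$ needs no separate treatment.

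## 5 Conclusion

We proved the optimal trajectory theorem of TREBI from one identity, by centering the return at the optimal value and taking the last feasible tilt. We also identified the instances in which the published formula must be read as a limit.

The centering is only a proof device, and computing the exponent still means solving $D(q_\alpha\|p)=\epsilon$. The finite-sample bounds of Lin et al. (2023, Lemma 4.2 and Proposition 4.3) are separate statements, which we neither use nor reprove.

## A Proofs and Derivations

### A.1 Proof of Theorem 4.1

**Theorem A.1** (Theorem 4.1, restated). *Let $p(S)\ge e^{-\epsilon}$.*

*(a) If $p(S^\star)<e^{-\epsilon}$, then (1) has a unique optimal solution. It is a tilt $q_\alpha$ with $0\le\alpha<\infty$ and $D(q_\alpha\|p)=\epsilon$.*

*(b) If $p(S^\star)\ge e^{-\epsilon}$, then $q_\infty$ is optimal.*

The only tool is the classical Gibbs identity, whose proof we include.

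**Lemma A.2.** *For every feasible $q$ and real $\alpha$,*

$$
0\le D(q\|q_\alpha)=D(q\|p)-\alpha J(q)+\log Z(\alpha), \tag{4}
$$

*and $D(q\|q_\alpha)=0$ only if $q=q_\alpha$.*

*Proof.* Since $q\ll p$ and $q(S)=1$, the density $f=dq/dq_\alpha$ exists, and $\log f=\log(dq/dp)-\alpha R+\log Z(\alpha)$ holds $q$-almost surely. Integrating against $q$ gives the identity. Also $D(q\|q_\alpha)=\int(f\log f-f+1)\,dq_\alpha$, where the integrand is nonnegative and vanishes only at $f=1$. ∎

*Proof of Theorem A.1.* In case (b), $D(q_\infty\|p)=-\log p(S^\star)\le\epsilon$ and $J(q_\infty)=M$, so $q_\infty$ is optimal.

Consider case (a). The tilt $q_0$ is feasible, since $D(q_0\|p)=-\log p(S)\le\epsilon$. So the supremum of $J$ over feasible distributions is a real number. Subtracting it from $R$ changes neither the optimizers, the tilts nor $S^\star$. We may therefore assume that this supremum is $0$, and then $M\ge0$.

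By (4), every feasible $q$ satisfies $\log Z(\alpha)\ge\alpha J(q)-\epsilon$. Taking the supremum over $q$ gives

$$
Z(\alpha)\ge e^{-\epsilon}\qquad\text{for all }\alpha\ge0. \tag{5}
$$

Consequently, for $\alpha\ge0$,

$$
J(q_\alpha)\le0\quad\Longleftrightarrow\quad D(q_\alpha\|p)\le\epsilon. \tag{6}
$$

The forward implication follows from (3) and (5). The reverse holds because no feasible distribution has $J>0$.

Both inequalities in (6) hold at $\alpha=0$. We check that they fail for all large $\alpha$. If $M=0$, bounded convergence would give $Z(\alpha)\to p(S^\star)<e^{-\epsilon}$, contrary to (5). So $R>0$ on a subset of $S$ of positive probability. The function $Re^{\alpha R}$ is nondecreasing in $\alpha$ and bounded at $\alpha=0$, so monotone convergence gives

$$
Z(\alpha)J(q_\alpha)=\int_S Re^{\alpha R}\,dp\longrightarrow+\infty.
$$

Since $R$ is bounded, $J(q_\alpha)$ and $D(q_\alpha\|p)$ are continuous in $\alpha$. Hence there is a largest $\alpha\ge0$ at which the inequalities in (6) hold. Both fail everywhere to its right, so by continuity both are equalities:

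$$
J(q_\alpha)=0,\qquad D(q_\alpha\|p)=\epsilon.
$$

Thus $q_\alpha$ is optimal, and (3) gives $\log Z(\alpha)=-\epsilon$. For any optimal $q$, identity (4) now reads $D(q\|q_\alpha)=D(q\|p)-\epsilon\le0$, so $q=q_\alpha$. ∎

### A.2 Proof of Proposition 4.2

*Proof.* In case (b) the optimal value is $M$, so every optimal distribution is concentrated on $S^\star$. For real $\alpha$, the density of $q_\alpha$ is positive throughout $S$. Its optimality therefore requires $p(S\setminus S^\star)=0$, that is, $R=M$ almost everywhere on $S$. Conversely, if $R$ is almost everywhere constant on $S$, then $q_\alpha=q_\infty$ for every real $\alpha$, and this distribution is optimal. ∎
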